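\documentclass[12pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Proof of the Convergence Rate of an Inexact Proximal Gradient Method for Composite Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Tang and Yang recently proved an $\mathcal O(1/k)$ rate for a multiobjective proximal gradient method whose subproblems are solved up to absolute and relative errors. Their proof first establishes compactness of level sets and convergence of the objective values, then bounds an average over the iterates, and finally transfers the bound to the last iterate. We replace these three stages by one computation with a Lyapunov function, whose weight is the accumulated step size plus the largest proximal parameter. The proof is self-contained and recovers their theorem with its constants. It also gives a bound at every reference point in the domain, with no assumption on level sets.
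\end{abstract}

\section{Introduction}
This note concerns the convex composite multiobjective problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x)=(F_1(x),\ldots,F_m(x)),\qquad F_i=f_i+g_i+h. \tag{MOP}
\end{equation}
The functions $f_i,g_i:\R^n\to\R$ are convex, the gradients $\nabla f_i$ exist and are $L$-Lipschitz, and $h:\R^n\to\R\cup\{+\infty\}$ is a closed proper convex function. An iterate $x$ is compared with a reference point $z\in\dom h$ through the gap
\[
\sigma(x,z):=\min_{1\le i\le m}\bigl(F_i(x)-F_i(z)\bigr),
\]
whose supremum over $z$ is the merit function of \citet{TFY24}.

For the proximal gradient method of \citet{TFY19} with exact subproblems, \citet[Theorem~5.2]{TFY23} obtained the rate $\mathcal O(1/k)$ by summing a one-step inequality and using the monotonicity of the objective values. \citet{MIY26} use the same argument with backtracking on the proximal parameter. For $m=1$, \citet{BGMM24} apply it to a method with relative errors and an explicit line search.

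Recently, \citet{FTY26} proposed a method for \eqref{MOP} that combines absolute errors, relative errors, variable proximal parameters and a line search. Their main result, Theorem~5 of that paper, bounds $\sigma(x^k,z)$ and gives the rate $\mathcal O(1/k)$ when the absolute errors satisfy $\sum_k(k+1)\eta_k<\infty$. In this setting the summation argument is longer, because the objective values may increase and the one-step inequality contains a term that does not telescope. We know of no other proof of their theorem.

Lyapunov functions are a classical alternative to that argument. The function $k(F(x^k)-F(z))+c\norm{x^k-z}^2$ is standard for $m=1$ \citep{BG19}, and weighting by accumulated step sizes is familiar from the proximal point method \citep{Guler91}. \citet{BTB21} use Lyapunov functions for scalar accelerated methods with both kinds of errors. For several objectives, functions built on $\sigma$ appear in \citet{SP22}. The closest to ours is $k\sigma(x^k,z)+c\norm{x^k-z}^2$, which \citet[Theorem~5.1]{Yin25} uses for exact gradient steps on smooth problems. We adapt this known technique and make two contributions.

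(1) We prove Theorem~5 of \citet{FTY26} directly from the definition of their method. The main observation is that the term which does not telescope is absorbed within each iteration if the weight of $\sigma$ starts at the largest proximal parameter instead of at zero. No compactness, preliminary convergence theorem or passage from averages to the last iterate is then required.

(2) The same proof bounds $\sigma(x^k,z)$ for all $z\in\dom h$ and all nonnegative error sequences. Consequently, the weak Pareto optimality of accumulation points also holds without bounded level sets.

Sect.~\ref{sec:pre} fixes the notation. Sect.~\ref{sec:inexact} derives one inequality from the stopping criterion, and Sect.~\ref{sec:pg} recalls the method and bounds its step sizes. The rate is proved in Sect.~\ref{sec:conv}, and Sect.~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\ldots,m\}$, $t_+=\max\{t,0\}$, and $\Delta_m$ for the unit simplex in $\R^m$. For a convex function $\psi$ and $\epsilon\ge0$, the relation $s\in\partial_\epsilon\psi(u)$ means that $\psi(z)\ge\psi(u)+\inner{s}{z-u}-\epsilon$ for all $z$. The relation $p\in N^\epsilon_{\Delta_m}(\lambda)$ means that $\inner{p}{\mu-\lambda}\le\epsilon$ for all $\mu\in\Delta_m$.

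For a base point $x\in\dom h$, put
\[
\phi_i(y;x):=\inner{\nabla f_i(x)}{y-x}+g_i(y)-g_i(x),\qquad
M_i(y):=\phi_i(y;x)+h(y)-h(x),
\]
and $\phi=(\phi_1,\ldots,\phi_m)$. For $y\in\dom h$ and $\gamma\in(0,1]$,
\begin{align}
M_i(y)&\le F_i(y)-F_i(x),\label{eq:lower}\\
F_i(x+\gamma(y-x))-F_i(x)&\le\gamma M_i(y)+\tfrac12L\gamma^2\norm{y-x}^2.\label{eq:upper}
\end{align}
Here \eqref{eq:lower} is the gradient inequality for $f_i$. Inequality \eqref{eq:upper} is the sum of the descent lemma for $f_i$ and the convexity inequality for $g_i+h$.

\section{Inexactness analysis}\label{sec:inexact}
Fix $\tau\in(0,1)$ and $\tau_0\in[0,1)$. Given $x\in\dom h$ and $\beta>0$, the subproblem is to minimize $\max_iM_i(y)+\norm{y-x}^2/(2\beta)$ over $y$. We recall Definitions~3 and~4 of \citet{FTY26}, abbreviating
\[
M:=\sum_{i=1}^m\lambda_iM_i,\qquad v:=u-\beta w,\qquad d:=v-x.
\]

\begin{definition}\label{def:inexact}
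A tuple $(u,w,\lambda,\epsilon)\in\R^n\times\R^n\times\Delta_m\times\R^2_+$ is an \emph{inexact solution} at $(x,\beta)$ with tolerance $\eta\ge0$ if $u,v\in\dom h$,
\begin{equation}\label{AOC}
w\in\frac{u-x}{\beta}+\sum_{i=1}^m\lambda_i\nabla f_i(x)+\partial_{\epsilon_1}\Bigl(h+\sum_{i=1}^m\lambda_ig_i\Bigr)(u),
\qquad \phi(v;x)\in N^{\epsilon_2}_{\Delta_m}(\lambda), \tag{AOC}
\end{equation}
and the residual
\[
\xi:=M(v)-M(u)+\frac{\tau}{2\beta}\bigl(\norm{d}^2-\norm{u-x}^2\bigr)+\frac\beta2\norm{w}^2+2\epsilon_1+\epsilon_2
\]
satisfies
\begin{equation}\label{eq:stop}
\xi\le\frac{(1-\tau)\tau_0}{2\beta}\norm{u-x}^2+\eta.
\end{equation}
\end{definition}

The line search will use the quantity
\begin{equation}\label{eq:omega}
\Omega:=M(v)+\frac{\tau}{2\beta}\norm{d}^2+\epsilon_1+\epsilon_2.
\end{equation}
Expanding $M$ in $\xi$ and $\Omega$ gives formulas (9) and (12) of \citet{FTY26}.

\begin{lemma}\label{lem:key}
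For every inexact solution and every $z\in\dom h$,
\begin{equation}\label{eq:key}
\beta\sigma(x,z)+\inner{d}{x-z}+\tfrac12\norm{d}^2\le\beta(\eta-\Omega).
\end{equation}
In particular, $\eta-\Omega\ge\norm{d}^2/(2\beta)\ge0$.
\end{lemma}
\begin{proof}
By definition, $\Omega-\xi=M(u)-\epsilon_1+\frac{\tau}{2\beta}\norm{u-x}^2-\frac\beta2\norm{w}^2$. Add \eqref{eq:stop}, and use $\tau+(1-\tau)\tau_0\le1$ and $\beta w=u-x-d$, to get
\begin{align*}
\beta(\Omega-\eta)&\le\beta(M(u)-\epsilon_1)+\tfrac12\norm{u-x}^2-\tfrac12\norm{u-x-d}^2\\
&=\beta(M(u)-\epsilon_1)+\inner{d}{u-x}-\tfrac12\norm{d}^2.
\end{align*}
The function $M$ is $h+\sum_i\lambda_ig_i$ plus an affine function with gradient $\sum_i\lambda_i\nabla f_i(x)$. So the first inclusion in \eqref{AOC} reads $-d/\beta\in\partial_{\epsilon_1}M(u)$. With \eqref{eq:lower} and $\lambda\in\Delta_m$, this gives
\[
\beta(M(u)-\epsilon_1)\le\beta M(z)+\inner{d}{z-u}\le-\beta\sigma(x,z)+\inner{d}{z-u}.
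\]
The two displays add up to \eqref{eq:key}. The last claim is the case $z=x$.
\end{proof}

\section{The inexact proximal gradient method}\label{sec:pg}
Throughout, $0<\beta_{\min}\le\beta_k\le\beta_{\max}<\infty$ and $\eta_k\ge0$ for all $k$.

\begin{algo}[\citealp{FTY26}]\label{alg}
Start from $x^0\in\dom h$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Take an inexact solution at $(x^k,\beta_k)$ with tolerance $\eta_k$. Let $d^k$ and $\Omega^k$ be the corresponding $d$ and $\Omega$.
\item Let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\ldots\}$ such that
\begin{equation}\label{eq:ls}
F_i(x^k+\gamma d^k)\le F_i(x^k)+\gamma\Omega^k\qquad\text{for all }i\in[m].
\end{equation}
\item Set $x^{k+1}=x^k+\gamma_kd^k$.
\end{enumerate}
\end{algo}

As in the original theorem, it does not matter which inner solver is used in Step~1. If the run is stopped once $\norm{d^k}$ is small, the estimates below apply to the iterates produced up to that point. The next statement is Lemma~3 of \citet{FTY26}, and we include its standard proof.

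\begin{lemma}\label{lem:step}
The line search terminates, and $\gamma_k\ge\gamma_{\min}:=\min\{1,\tau/(2\beta_{\max}L)\}$, where $\gamma_{\min}=1$ if $L=0$.
\end{lemma}
\begin{proof}
We omit the index $k$ from the data of the subproblem. Testing the second inclusion in \eqref{AOC} at the $i$th vertex of $\Delta_m$ gives
$M_i(v)\le M(v)+\epsilon_2\le\Omega-\frac{\tau}{2\beta}\norm{d}^2$.
By \eqref{eq:upper} with $y=v$, the test \eqref{eq:ls} therefore holds whenever $\gamma\beta L\le\tau$. So the search terminates. Either $\gamma_k=1$, or $2\gamma_k$ was rejected and hence $2\gamma_k\beta_{\max}L>\tau$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
When $\tilde\eta:=\sum_{l\ge0}\eta_l$ is finite, we follow \citet{FTY26} in writing
\[
U_k:=\Bigl\{x: F_i(x)\le F_i(x^k)+\sum_{l\ge k}\eta_l\ \text{ for all }i\in[m]\Bigr\},\quad
U_\infty:=\bigcap_{k\ge0}U_k,\quad F_i^*:=\inf_{U_0}F_i.
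\]
Their Theorem~5 is inequality \eqref{eq:FTY} below for $z\in U_\infty$. They also assume that $\{x:F(x)\le F(x^0)\}$ is bounded, that $\{\eta_k\}$ is nonincreasing and that the $g_i$ are Lipschitz continuous. The following proof uses none of these assumptions.

\begin{theorem}\label{thm:rate}
For every $z\in\dom h$ and $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\sigma(x^k,z)\le
\frac{\norm{x^0-z}^2+2\beta_{\max}\,\sigma(x^0,z)_++2\beta_{\max}\sum_{l=0}^{k-1}(l+2)\eta_l}
{2(\beta_{\max}+\beta_{\min}\gamma_{\min}k)}.
\end{equation}
In particular, if $\tilde\eta<\infty$, then for every $z\in U_0$, and hence for every $z\in U_\infty$,
\begin{equation}\label{eq:FTY}
\min_{i\in[m]}\bigl(F_i(x^k)-F_i(z)\bigr)\le\frac{\mathcal R_k(z)}{2\beta_{\min}\gamma_{\min}k},
\end{equation}
where
\[
\mathcal R_k(z)=\norm{x^0-z}^2+2\beta_{\max}\min_{i\in[m]}\bigl(F_i(x^0)-F_i^*\bigr)+2\beta_{\max}\tilde\eta+2\beta_{\max}\sum_{l=0}^{k-1}(l+1)\eta_l.
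\]
\end{theorem}
\begin{proof}
Put
\[
\sigma_k:=\sigma(x^k,z),\qquad A_k:=\beta_{\max}+\sum_{l=0}^{k-1}\beta_l\gamma_l,\qquad
E_k:=A_k\sigma_k+\tfrac12\norm{x^k-z}^2.
\]
The line search \eqref{eq:ls} gives $\sigma_{k+1}-\sigma_k\le\gamma_k\Omega^k$. Together with $\gamma_k\le1$ and \eqref{eq:key}, this yields
\begin{equation}\label{eq:energy}
\begin{aligned}
E_{k+1}-E_k
&=A_{k+1}(\sigma_{k+1}-\sigma_k)+\gamma_k\Bigl(\beta_k\sigma_k+\inner{d^k}{x^k-z}+\frac{\gamma_k}2\norm{d^k}^2\Bigr)\\
&\le\gamma_kA_{k+1}\Omega^k+\gamma_k\beta_k(\eta_k-\Omega^k)\\
&\le\gamma_kA_{k+1}\eta_k.
\end{aligned}
\end{equation}
The last step holds because $\beta_k\le A_{k+1}$ and, by Lemma~\ref{lem:key}, $\eta_k-\Omega^k\ge0$. Since $\gamma_lA_{l+1}\le(l+2)\beta_{\max}$, we obtain
\[
A_k\sigma_k\le E_k\le\tfrac12\norm{x^0-z}^2+\beta_{\max}(\sigma_0)_++\beta_{\max}\sum_{l=0}^{k-1}(l+2)\eta_l.
\]
The right side is nonnegative, and $A_k\ge\beta_{\max}+\beta_{\min}\gamma_{\min}k$ by Lemma~\ref{lem:step}. This proves \eqref{eq:rate}.

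Now let $z\in U_0$. As $x^0\in U_0$ too, $F_i^*\le\min\{F_i(z),F_i(x^0)\}$, so $(\sigma_0)_+\le\min_i(F_i(x^0)-F_i^*)$. Also $\sum_{l<k}\eta_l\le\tilde\eta$. Thus the numerator in \eqref{eq:rate} is at most $\mathcal R_k(z)$, and \eqref{eq:FTY} follows.
\end{proof}

If $\sum_l(l+1)\eta_l<\infty$, the numerator in \eqref{eq:rate} is bounded in $k$. This is the $\mathcal O(1/k)$ rate.

\begin{remark}[Comparison with the original proof]
Lemma~\ref{lem:key} is a form of the one-step estimate in Lemmas~2 and~9 of \citet{FTY26}, whose scalar antecedent is Proposition~4.1 of \citet{BGMM24}. Subtracting $\xi$ from $\Omega$ only shortens its derivation. The two proofs differ in what comes next.

The original proof sums the one-step estimate. This leaves the term
\[
\sum_l\beta_l\min_{i\in[m]}\bigl(F_i(x^l)-F_i(x^{l+1})\bigr),
\]
in which both $\beta_l$ and the minimizing index vary. It is bounded there through approximate monotonicity, compactness of the sets $U_k$ and convergence of the objective values (their Corollary~3, Lemma~10 and Theorem~4). The outcome controls a weighted average of the $\sigma_l$. A second summation and an exchange of sums are then needed to reach $\sigma_k$.

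In \eqref{eq:energy}, the counterpart of that term is $-\gamma_k\beta_k\Omega^k$. It is absorbed by $\gamma_kA_{k+1}\Omega^k$ in the same iteration, which is the reason for choosing $A_0=\beta_{\max}$. The last iterate already appears in $E_k$. Since $A_{k+1}-A_k$ equals $\beta_k\gamma_k$ exactly, the sign of $\sigma_k$ is irrelevant, and $z$ can be arbitrary.
\end{remark}

The other two theorems of \citet{FTY26} on the outer iteration, their Theorems~6 and~4, were not used above. For completeness we derive them now, the first without its level set assumption. In both corollaries the sequence $\{x^k\}$ is infinite and $\tilde\eta<\infty$.

\begin{corollary}
Every accumulation point $x^*$ of $\{x^k\}$ is weakly Pareto optimal for \eqref{MOP}.
\end{corollary}
\begin{proof}
By dominated convergence, $\frac1k\sum_{l<k}(l+2)\eta_l\to0$. For $z\in\dom h$, the function $\sigma(\cdot,z)$ is lower semicontinuous on $\R^n$, so \eqref{eq:rate} gives $\sigma(x^*,z)\le0$. Hence $x^*\in\dom h$, and no $z$ satisfies $F_i(z)<F_i(x^*)$ for all $i$.
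\end{proof}

\begin{corollary}
If $\{x:F(x)\le F(x^0)\}$ is bounded, then each $F_i^*$ is finite and attained, $\{x^k\}$ is bounded, and its accumulation points lie in $U_\infty$. In addition, each $F_i(x^k)$ has a finite limit and $\sum_k\norm{x^{k+1}-x^k}^2<\infty$.
\end{corollary}
\begin{proof}
We argue as \citet{FTY26} do. By \eqref{eq:ls}, Lemma~\ref{lem:key} and $\gamma_k\le1$, the quantity $F_i(x^k)+\sum_{l\ge k}\eta_l$ decreases by at least $\norm{x^{k+1}-x^k}^2/(2\beta_{\max})$ at step $k$. So the closed set $U_k$ contains $x^j$ for all $j\ge k$, and hence every accumulation point.

If a closed proper convex function has one nonempty bounded level set, then all its level sets are bounded \citep[Corollary~8.7.1]{Roc70}. Applied to $\max_i(F_i-F_i(x^0))$, this shows that $U_0$ is compact. Thus $\{x^k\}$ is bounded and $F_i$ attains its infimum on $U_0$. The decreasing quantity above is then bounded below, which gives the last two claims.
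\end{proof}

\section{Conclusion}\label{sec:end}
The rate theorem of \citet{FTY26} follows from one $\epsilon$-subgradient inequality, the usual lower bound on the step size, and the estimate \eqref{eq:energy}. Bounded level sets guarantee that accumulation points exist, but they play no part in the rate. The algorithm is unchanged, and its inner solvers, whose analysis is independent of this theorem, have not been considered here.

\end{document}
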